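# Which Randomized Mechanisms Preserve a Pairwise Ranking Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise rankings are often privatized before they are passed to an analyst who fits a comparison model. Randomized response is known to take the data out of the Bradley–Terry–Luce (BTL) model. We ask whether any private mechanism keeps the data in the model, if it may change the preference parameters in an arbitrary way. We classify all parameter changes that a randomized mechanism can realize. Apart from constant and two-tier outputs, a mechanism under the Thurstone–Mosteller model can only relabel items or reverse all preferences. The BTL model admits exactly one further transformation, which turns four items into three through the resolvent cubic of a quartic. In both models, nondegenerate rankings of $K$ users can therefore be released under personalized $(\epsilon_l,\delta_l)$-differential privacy if and only if $\sum_l\delta_l\ge K$. This is the privacy level of publishing $K$ real users. Dawkins' threshold model behaves in the opposite way: with enough users, it can be preserved exactly at any privacy level $\epsilon>0$. Finally, exact private BTL output becomes possible once the released pairs may depend on the data.

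## 1 Introduction

Surveys, recommender systems and the training of language models all rely on pairwise rankings, and these rankings reveal personal preferences. A platform that collects them may therefore randomize them before passing them to a third party. The third party usually fits a linear stochastic transitivity (LST) model,

$$\mathbb P(\text{item } i \text{ is preferred to item } j)=F(\theta_i-\theta_j). \tag{1}$$

Xu, Sun and Cheng (2024, Lemma 1 and Example 1) observed that randomized response (RR) destroys this structure: flipped BTL comparisons need not follow any BTL model. Their remedy is to release debiased, weighted, real-valued surrogates, for which they construct an estimator that is rate-optimal up to a logarithmic factor.

This leaves open whether the fault lies with RR or with the model. Another mechanism might release ordinary binary comparisons that again follow (1), at some other preference vector $\phi(\theta)$. The map $\phi$ could shrink the gaps between items, even nonlinearly, while keeping their order. Every existing procedure for the model would then apply to the released data unchanged. This does happen for the linear link $F(x)=(1+x)/2$ on $[-1,1]$, where RR at level $\epsilon$ gives $\phi(\theta)=\tanh(\epsilon/2)\,\theta$.

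We settle the question for the three models considered by Xu, Sun and Cheng. Our contributions are as follows.

1. We list all maps $\phi$ that a mechanism, private or not, can realize under the BTL and Thurstone–Mosteller (TM) models. The mechanism may pool any finite number of users, and no regularity of $\phi$ is assumed.
2. We determine the exact privacy cost of preserving these two models. For local mechanisms we also show that the unavoidable misfit does not vanish as the number of users grows.
3. We show that the obstruction depends on both the link and the design. It disappears under Dawkins' threshold (DT) model, and BTL output becomes possible when the mechanism may choose which pairs to report.

### 1.1 Related Work

**Differential Privacy on Ranking Data.** Besides Xu, Sun and Cheng (2024), Cai, Chakraborty and Wang (2025) obtain optimal rates for private ranking, and Xia and Gu (2026) develop private inference under the BTL model. Gao and Yang (2026) generate synthetic preferences from privately fitted BTL models. These works do not address whether released binary comparisons can follow the model exactly.

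**Distribution Preservation and Bias.** Bi and Shen (2023) preserve a data distribution exactly when it is known, and asymptotically otherwise. Raskhodnikova et al. (2021) study private sampling up to an error in total variation. The closest impossibility result is that of Kamath et al. (2023), who rule out unbiased mean estimation under pure privacy for Gaussian and other exponential families. They continue the unbiasedness identity analytically to extreme parameters, and we borrow this step. Their argument needs a prescribed target, such as $\phi(\theta)=\theta$. It does not exclude an unknown bounded $\phi$, which is the main difficulty here. Our optimal mechanism is a form of the "name-and-shame" mechanism that they also use.

**Rigidity and Simulation.** Ferrari's resolvent cubic is a well-known exceptional map between configuration spaces (Lin, 2004; Huxford and Schillewaert, 2023). Our spaces and proofs are different. The identity behind our exceptional mechanism is the four-variable case of the Pfaffian identity of Schur (1911), and we have not seen it used for comparison data. Our positive results use ideas from Bernoulli factories (Keane and O'Brien, 1994; Dughmi et al., 2017) and from the count method (Shah and Wainwright, 2018).

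### 1.2 Paper Organization

Section 2 sets up the problem. Section 3 classifies model-preserving mechanisms, and Section 4 gives the consequences for privacy. All proofs are in the supplementary materials.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $\theta_{ij}=\theta_i-\theta_j$ and $w_i=e^{\theta_i}$. The expected margin of $i$ over $j$ is
$$v_{ij}(\theta)=2F(\theta_{ij})-1.$$
For a pair $e=(i,j)$ with $i<j$ we abbreviate these to $\theta_e$ and $v_e$. The indicator of an event is $I(\cdot)$.

## 2 Preliminaries on Pairwise Ranking Models

There are $m\ge3$ items and $L$ users. As in Xu, Sun and Cheng (2024), the data set $\mathcal D$ has independent entries $y_{ij}^{(l)}$, for $i<j$ and $l\in[L]$. Each entry is observed with probability $p\in(0,1]$, and an observed entry is Bernoulli with mean $F(\theta_{ij})$. We denote this law by $\mathbb P_\theta^L$. The three models are:

- **BTL:** $F(x)=(1+e^{-x})^{-1}$, so that $v_{ij}=(w_i-w_j)/(w_i+w_j)$.
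- **TM:** $F=\Phi$, the standard normal distribution function.
- **DT:** $F(x)=1-F(-x)=1-e^{-x}/2$ for $x\ge0$.

A *mechanism* $\mathcal M$ is any Markov kernel that maps $\mathcal D$ to a data set of the same format, with $n\ge3$ items and $K\ge1$ users.

**Definition 1.** Let $\Theta\subset\mathbb R^m$ be nonempty and open. A mechanism *preserves the model* on $\Theta$, with parameter map $\phi:\Theta\to\mathbb R^n$, if for all $\theta\in\Theta$,
$$\mathcal D\sim\mathbb P^L_\theta\quad\Longrightarrow\quad \mathcal M(\mathcal D)\sim\mathbb P^K_{\phi(\theta)}.$$
It preserves the model *marginally* if each single released entry has the law that it has under $\mathbb P^K_{\phi(\theta)}$.

Two parameter maps are identified if, at each $\theta$, they differ by a common shift of all coordinates. The set $\Theta$ may be arbitrarily small, so a bound on the range of the preferences does not affect our results.

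**Definition 2.** Let $\epsilon_l\in[0,\infty)$ and $\delta_l\in[0,1]$. A mechanism is *$(\boldsymbol\epsilon,\boldsymbol\delta)$-private* if
$$\mathbb P(\mathcal M(\mathcal D)\in A)\le e^{\epsilon_l}\,\mathbb P(\mathcal M(\mathcal D')\in A)+\delta_l$$
for every event $A$, whenever $\mathcal D$ and $\mathcal D'$ differ only in the outcome of one observed comparison of user $l$.

Local privacy and user-level privacy each imply this condition, so our negative results cover both.

## 3 Model-Preserving Mechanisms

### 3.1 BTL Model

A mechanism can preserve the model by ignoring the data, or by copying comparisons under new labels. The BTL model has a less obvious transformation.

**Example 1.** Take one user who compares all pairs among four items, and release
$$\widetilde y_{12}=I(y_{14}=y_{23}),\qquad \widetilde y_{13}=I(y_{13}=y_{24}),\qquad \widetilde y_{23}=I(y_{12}=y_{34}).$$
These three bits use disjoint inputs, so they are independent. Put
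$$u_1=w_1w_2+w_3w_4,\qquad u_2=w_1w_3+w_2w_4,\qquad u_3=w_1w_4+w_2w_3.$$
Since $u_1\pm u_2=(w_1\pm w_4)(w_2\pm w_3)$, we have
$$\mathbb E(2\widetilde y_{12}-1)=v_{14}v_{23}=\frac{u_1-u_2}{u_1+u_2},$$
and likewise for the other two pairs. The output is thus exactly BTL with weights $u_1,u_2,u_3$. For instance, the weights $(8,4,2,1)$ become proportional to $(17,10,8)$.

The $u_r$ are the roots of the resolvent cubic of the quartic with roots $w_1,\dots,w_4$. For any four items, let $\psi_r=\log u_r$, $r\in[3]$, be formed from their weights in this way.

**Theorem 1.** *Suppose that a mechanism preserves the BTL model marginally on $\Theta$. Then its parameter map has one of the following forms throughout $\Theta$.*

1. *(Constant) $\phi$ does not depend on $\theta$.*
2. *(Two-tier) The released items fall into two fixed groups, and $\phi_a=\phi_b$ within each group.*
3. *(Relabeling) $\phi_a=\varsigma\,\theta_{\pi(a)}$, for a sign $\varsigma$ and a map $\pi:[n]\to[m]$ taking at least three values.*
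4. *(Resolvent) $\phi_a=\varsigma\,\psi_{\pi(a)}$, for a sign $\varsigma$, a set of four items, and a surjection $\pi:[n]\to[3]$.*

All four forms occur when $p=1$ and $L$ is large. For the second, toss fair coins within the groups, and decide each comparison between the groups by applying a fixed noisy rule to a fresh user. We call the first two forms *degenerate*, since they cannot report a data-dependent ranking of three items.

### 3.2 Thurstone–Mosteller Model

**Theorem 2.** *If a mechanism preserves the TM model marginally on $\Theta$, then its parameter map is constant, two-tier or a relabeling.*

Theorem 1 rests on the geometry of a cubic surface. Theorem 2 rests on the second-order behavior of Gaussian tails.

## 4 Differentially Private Model Preservation

In this section the released items are the original ones, so $n=m$.

### 4.1 Infeasibility under the BTL and TM Models

**Theorem 3.** *Under the BTL or the TM model, there is an $(\boldsymbol\epsilon,\boldsymbol\delta)$-private mechanism that releases $K$ users and preserves the model on $\Theta$ with a nondegenerate parameter map if and only if*
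$$\sum_{l=1}^L\delta_l\ge K. \tag{2}$$
*Nondegenerate marginal preservation already requires $\sum_l\delta_l\ge1$.*

The parameters $\epsilon_l$ do not appear in (2). Pure privacy is impossible at every level and for every number of users, and so is the customary regime $\delta_l<1/L$. When (2) holds, it suffices to publish the raw data of $K$ randomly selected users. Thus changing the preference parameters gains no privacy at all.

For local mechanisms, the obstruction persists in approximate form.

**Theorem 4.** *Under the BTL or the TM model, fix $m$, $p$, $\Theta$, $\epsilon<\infty$, $\delta<1$, $\gamma>0$ and $\theta',\theta''\in\mathbb R^m$. Suppose that each user applies her own $(\epsilon,\delta)$-private mechanism to her own data and, under every $\theta$, releases each pair with probability $p$. Let $\bar q_{ab}(\theta)$ be the expected margin of $a$ over $b$ in a released comparison, averaged over the users. If $\bar q_{ab}(\theta')\ge\gamma$ and $\bar q_{ab}(\theta'')\le-\gamma$ for all $a<b$, then*
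$$\sup_{\theta\in\Theta}\ \inf_{\phi\in\mathbb R^m}\ \max_{a<b}\,|\bar q_{ab}(\theta)-v_{ab}(\phi)|\ge c,$$
*where $c>0$ depends neither on $L$ nor on the mechanisms.*

The hypothesis only asks that the pooled data be able to express one ranking and its reverse with margin $\gamma$.

### 4.2 Feasibility under the DT Model

One might expect Theorem 3 to hold for every log-concave link with full support. It does not.

**Theorem 5.** *Under the DT model, fix $m$, $K$, $p$, $\epsilon>0$, $\eta>0$ and a compact set $\mathcal C\subset\mathbb R^m$ of vectors with distinct coordinates. For all sufficiently large $L$ and all $\epsilon_l\ge\epsilon$, some post-processing of RR at levels $\epsilon_l$ preserves the model on all of $\mathbb R^m$. Its parameter map orders the items as $\theta$ does whenever $\theta$ has no ties, and*
$$\max_{\theta\in\mathcal C}\ \max_{a<b}\,|\phi_a(\theta)-\phi_b(\theta)-\theta_{ab}|\le\eta .$$

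The reason is that DT margins satisfy different polynomial equations under different rankings, so a mechanism can treat each ranking separately. Our construction releases fair coins when $\theta$ has a tie.

### 4.3 Data-Dependent Pairs

Definition 1 requires the released pairs to be uninformative, as the collected pairs are. This requirement is essential. Consider independent records, each consisting of a uniformly random pair and its outcome under (1). The *re-pairing mechanism* applies RR at level $\epsilon$ to a record and keeps the reported winner. It then draws a new loser uniformly from the other $m-1$ items.

**Theorem 6.** *Let $F$ have a continuous positive density. Put $t=\tanh(\epsilon/2)$ and $\bar v_a=(m-1)^{-1}\sum_{j}v_{aj}$. The re-pairing mechanism is $\epsilon$-locally private for each outcome. Given the released pairs, the released outcomes are independent and exactly BTL, with*
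$$\phi_a=\log(1+t\bar v_a).$$
*If $\max_{i,j}|\theta_{ij}|\le\kappa$, then each pair has probability of order $m^{-2}$, and $\phi_a-\phi_b\asymp t\,\theta_{ab}$ whenever $\theta_a>\theta_b$. The constants depend only on $F$ and $\kappa$.*

The shrinkage factor $t$ equals the factor $\sqrt{B(\boldsymbol\epsilon)}$ in the minimax rate of Xu, Sun and Cheng (2024) at a common privacy level.

---

# Supplementary Materials

## S.1 Summary and Extensions

Theorems 1–3 concern exact preservation. They do not prevent a trusted platform with many users from coming close to the model. The constant in Theorem 4 and the number of users in Theorem 5 come from compactness and approximation arguments, and we do not estimate them. We also leave open the classification for general links.

## S.2 Proof

### S.2.1 Notations

The following objects are used for the BTL model.

**The surface.** The addition formula for $\tanh$ shows that $(v_{ij},v_{jk},v_{ki})$ lies on
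$$S=\{(x,y,z)\in\mathbb C^3:\ x+y+z+xyz=0\}.$$
This surface is irreducible. It is smooth, because the gradient $(1+yz,1+zx,1+xy)$ vanishes only at $x=y=z=\pm\sqrt{-1}$, which is not on $S$. Let $\Gamma$ be the group generated by permutations of the coordinates and simultaneous change of sign.

**The nine lines.** Permuting the coordinates of $\{(0,s,-s)\}$ gives three *tie lines* in $S$. Permuting those of $\{(s,1,-1)\}$ gives six *sure lines*.

**The form.** The 2-form
$$\Omega=\frac{dx\wedge dy}{1+xy}=\frac{dy\wedge dz}{1+yz}=\frac{dz\wedge dx}{1+zx}=d\log x\wedge d\log(1+xy)$$
is regular and nowhere zero on $S$, and $\Gamma$ preserves it up to sign. On $S$ we have $(1-x^2)(1-y^2)=(1+xy)(1+xy+yz+zx)$. Since $dv_e=\frac12(1-v_e^2)\,d\theta_e$, the pullback of $\Omega$ by $(v_{ij},v_{jk},v_{ki})$ is
$$\Omega_{ijk}=\tfrac14\,(1+v_{ij}v_{jk}+v_{jk}v_{ki}+v_{ki}v_{ij})\;d\theta_{ij}\wedge d\theta_{jk}.$$
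It is alternating in $i,j,k$. Its coefficient is the probability that the three comparisons are intransitive.

**Solutions.** Let $R_m$ be the ring of complex polynomials in the $v_{ij}$, viewed as rational functions of $w\in\mathbb C^m$. Its elements are bounded on the positive orthant and have poles only along the hyperplanes $H_{ij}=\{w_i+w_j=0\}$. A *solution* is a triple $f=(X,Y,Z)\in R_m^3$ with values in $S$. For distinct indices, the *standard* and *resolvent* solutions are
$$(v_{ij},v_{jk},v_{ki})\qquad\text{and}\qquad(v_{il}v_{jk},\ v_{ij}v_{kl},\ v_{ik}v_{lj}).$$

We use two published results.

- **Lüroth's theorem in several variables** (Igusa, 1951). A field between $\mathbb C$ and $\mathbb C(w_1,\dots,w_m)$ of transcendence degree one equals $\mathbb C(h)$ for some rational function $h$.
- **Logarithmic forms.** Let $U$ be the complement of finitely many hyperplanes $\{\ell=0\}$ in $\mathbb C^m$. A form that is regular on $U$ and has logarithmic poles on a normal crossing compactification is a constant linear combination of wedge products of the $d\log\ell$. Indeed, such forms inject into $H^*(U,\mathbb C)$ (Deligne, 1971, 3.2.13–3.2.14), and the $d\log\ell$ generate this ring (Brieskorn, 1973).

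### S.2.2 Proof of All Theorems

**Proof of Theorems 1 and 2.** By Lemma S1, $\phi$ extends analytically to $\mathbb R^m$, and $q_{ab}=v_{ab}(\phi(\theta))$ is a polynomial in the $v_{ij}(\theta)$ with $|q_{ab}|<1$. Call $a$ and $b$ equivalent if $\phi_a\equiv\phi_b$. If there are at most two classes, $\phi$ is degenerate. Otherwise, retain one item from each class.

For any three retained items, apply Lemma S6 to $(q_{ab},q_{bc},q_{ca})$ under BTL, or Lemma S8 to $(\phi_a-\phi_b,\phi_b-\phi_c,\phi_c-\phi_a)$ under TM. No $q_{ab}$ is identically $0$ or $\pm1$, so one of the following holds:

- (A) The three differences are constant.
- (B) Each difference has the form $\theta_i-\theta_j$.
- (C) The model is BTL, and each difference has the form $\psi_r-\psi_s$ for one set of four items.

A single difference determines the case, and in case (C) it determines the four items. Under BTL this can be read from the poles of $q_{ab}$. Any two triples are joined by a chain of triples in which neighbors share a pair. So the same case, with the same four items, holds for all triples. Case (A) gives a constant map.

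In the other cases let $\xi=\theta$ or $\xi=\psi$. The functions $\xi_i-\xi_1$, $i\ne1$, are linearly independent; for $\psi$, let the weight of one item tend to zero. Fix a retained item $o$, and write $\phi_a-\phi_o=\xi_{i(a)}-\xi_{j(a)}$ for the others.

For $a\neq b$, the function $\phi_a-\phi_b$ is again a difference of two of the $\xi$'s, which forces $i(a)=i(b)$ or $j(a)=j(b)$. Cells of a grid that pairwise share a row or a column all lie in one row or in one column. If $j(a)$ is constant, then $\phi_a=\xi_{\pi(a)}$ up to a shift. If $i(a)$ is constant, then $\phi_a=-\xi_{\pi(a)}$ up to a shift. ∎

**Proof of Theorem 3.** *Sufficiency.* Choose $\pi_l\in[0,\delta_l]$ with $\sum_l\pi_l=K$. This vector is a convex combination of indicator vectors of $K$-subsets of $[L]$. Draw a subset accordingly and publish its data. Then $\phi(\theta)=\theta$. Changing the data of user $l$ changes the output with probability at most $\pi_l\le\delta_l$.

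*Necessity.* By Theorems 1 and 2, some $q_{ab}$ equals $\pm v_{ij}$, or $\pm v_{ij}v_{i'j'}$ with four distinct indices. Let $A$ be the event that at least one released user prefers $a$ to $b$. Then
$$\mathbb P_\theta(A)=1-\{1-p(1+q_{ab})/2\}^K$$
on $\Theta$, and hence on $\mathbb R^m$ by analyticity. Keep $\theta_{ij}$ fixed and send all other differences to $\pm\infty$. Exchanging $a$ and $b$ if necessary, we have $q_{ab}\to v_{ij}$. In the limit, all observed outcomes outside the pair $(i,j)$ are deterministic.

Given the observation pattern, let $O$ be the set of users who compare $i$ with $j$. For $J\subset O$, let $h(J)$ be the probability of $A$ on the limiting data set in which exactly the users in $J$ prefer $i$ to $j$. With $s=F(\theta_{ij})$, and the expectation taken over patterns,
$$\mathbb E\sum_{J\subset O}s^{|J|}(1-s)^{|O|-|J|}h(J)=1-(1-ps)^K .$$
This is an identity of polynomials in $s$. At $s=0$ it gives $h(\emptyset)=0$ almost surely. Privacy then gives $h(\{l\})\le e^{\epsilon_l}\cdot0+\delta_l$. Differentiating at $s=0$,
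$$Kp=\mathbb E\sum_{l\in O}h(\{l\})\le p\sum_l\delta_l .$$
For marginal preservation, apply the argument to a single released entry. ∎

**Proof of Theorem 4.** The $(\epsilon,\delta)$-private one-user kernels that release each pair with probability $p$ form a compact convex set. The margins $\bar q_{ab}$ are those of the average kernel. If the claim fails, there is a convergent sequence of such kernels that satisfy the margin conditions and whose misfit tends to zero.

The limit kernel satisfies the margin conditions too. For each pair, both outcomes therefore have positive probability at some $\theta$, and hence at every $\theta$. So its margins satisfy $|q_{ab}|<1$. For each $\theta\in\Theta$, the centered approximating vectors $\phi$ are then bounded, and any limit point fits the limit kernel exactly.

The limit kernel thus preserves the model marginally. Its margins are nonconstant, so by analyticity its parameter map is nondegenerate on $\Theta$. Theorem 3 with $L=1$ gives $\delta\ge1$, a contradiction. ∎

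**Proof of Theorem 5.** We treat $v=(v_e)$ as a vector of free variables, with $v_{ji}=-v_{ij}$.

*Step 1. A polynomial that detects the ranking.* Put
$$D_{ijk}=(1-v_{ik})-(1-v_{ij})(1-v_{jk}).$$
Under DT, $D_{ijk}=0$ when $\theta_i\ge\theta_j\ge\theta_k$. Suppose $\theta_1>\theta_2>\theta_3$, and write $x=v_{12}$, $y=v_{23}$, $z=v_{13}$, so that $0<x,y<z$. For the five other orders of these items, $D$ takes the values $-2xy$, $xz\pm xy$ and $yz\pm xy$. All are nonzero.

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ list the items from best to worst. Let $G_\sigma$ be the product of $D_{ijk}^2$ over all ordered triples of distinct items that do not appear in that order in $\sigma$. Then $G_\sigma(v(\theta))>0$ if $\theta_{\sigma_1}>\dots>\theta_{\sigma_m}$. For any other $\theta$, some ranking different from $\sigma$ is weakly consistent with $\theta$, so $G_\sigma(v(\theta))=0$.

*Step 2. Polynomial margins.* Let $\Lambda=1/(p\tanh(\epsilon/2))$ and $\mathcal I=[-\Lambda,\Lambda]^{\binom m2}$. The open sets
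$$O_\sigma=\{v:\ G_\sigma>0,\ \ 0<v_{\sigma_r\sigma_{r'}}<1\text{ for all }r<r'\}$$
are disjoint and cover $v(\mathcal C)$. Choose continuous $\chi_\sigma$ with values in $[0,1]$ and compact support in $O_\sigma$, equal to $1$ on the compact set $v(\mathcal C)\cap O_\sigma$.

The function $(\chi_\sigma v_{\sigma_r\sigma_{r+1}}/G_\sigma)^{1/2}$, extended by zero outside $O_\sigma$, is continuous. Approximate it uniformly on $\mathcal I$ by a polynomial $W_{\sigma,r}$, and put $g_{\sigma,r}=G_\sigma\,(W_{\sigma,r}^2+\zeta)$ with $\zeta>0$ small. Then $g_{\sigma,r}$ is as close as we wish to $\chi_\sigma v_{\sigma_r\sigma_{r+1}}$ on $\mathcal I$. Define
$$q_{ab}=\sum_\sigma q^\sigma_{ab},\qquad q^\sigma_{\sigma_r\sigma_{r'}}=-q^\sigma_{\sigma_{r'}\sigma_r}=1-\prod_{r\le h<r'}(1-g_{\sigma,h})\quad(r<r').$$
If the approximation were exact, at most one summand would be nonzero at each point, and its absolute value would be at most a constant below $1$. So for a good enough approximation, $0\le g_{\sigma,r}<1$ on $\mathcal I$ and $\max_{\mathcal I}|q_{ab}|<1$.

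If $\theta$ has a tie, all $q_{ab}$ vanish at $v(\theta)$, and we take $\phi=0$. If $\theta$ has the strict ranking $\sigma$, only $q^\sigma$ contributes. The $q_{ab}$ are then the DT margins of the vector $\phi$ with
$$\phi_{\sigma_r}-\phi_{\sigma_{r+1}}=-\log(1-g_{\sigma,r})>0 .$$
On $\mathcal C$, this gap is as close as we wish to $-\log(1-v_{\sigma_r\sigma_{r+1}})=\theta_{\sigma_r}-\theta_{\sigma_{r+1}}$.

*Step 3. Simulation.* From the RR output $\widetilde y_e^{(l)}$, define
$$\widehat v_e^{(l)}=\frac{2\widetilde y_e^{(l)}-1}{p\tanh(\epsilon_l/2)}$$
if the entry is observed, and $\widehat v_e^{(l)}=0$ otherwise. This is the debiasing step of Xu, Sun and Cheng. These variables are independent, lie in $[-\Lambda,\Lambda]$, and have means $v_e$.

Take a group of $N$ users. In each monomial of $q_{ab}$, replace $v_e^d$ by the average of $\prod_{l\in J}\widehat v_e^{(l)}$ over the $d$-subsets $J$ of the group. The resulting statistic $\widehat q_{ab}$ is unbiased for $q_{ab}$. Uniformly in the data, it is within $O(1/N)$ of $q_{ab}$ evaluated at the vector of sample means, which lies in $\mathcal I$. Hence $|\widehat q_{ab}|\le1$ for large $N$.

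Assign disjoint groups to the $K\binom m2$ released entries. Release each entry with probability $p$, and draw its outcome as Bernoulli with mean $(1+\widehat q_{ab})/2$. The output has law $\mathbb P^K_{\phi(\theta)}$. ∎

**Proof of Theorem 6.** Privacy follows from that of RR by post-processing. The reported winner is $a$ with probability
$$\binom m2^{-1}\sum_{j\ne a}\frac{1+tv_{aj}}2=\frac{1+t\bar v_a}{m}.$$
So the record "$a$ is preferred to $b$" has probability $e^{\phi_a}/(m(m-1))$. The records are independent, and conditioning on their pairs gives the BTL law. The remaining claims follow from $|\bar v_a|\le2F(\kappa)-1<1$ and
$$\bar v_a-\bar v_b=\frac2{m-1}\sum_{j=1}^m\{F(\theta_{aj})-F(\theta_{bj})\}\asymp\theta_{ab}.\qquad ∎$$

### S.2.3 Proof of All Lemmas

**Lemma S1.** *Under the BTL or the TM model, the parameter map of a marginally preserving mechanism extends, up to shifts, to a real analytic map on $\mathbb R^m$. Each $v_{ab}(\phi(\theta))$ is a real polynomial in the $v_{ij}(\theta)$.*

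**Proof.** The probability of an output event is a nonnegative combination of the probabilities of finitely many data sets. It is therefore a polynomial in the $v_{ij}$, and it is either identically zero or positive on all of $\mathbb R^m$.

For a released entry $\widetilde y_{ab}$, the two outcomes have positive probabilities summing to $p$ on $\Theta$, and hence on $\mathbb R^m$. Thus
$$q_{ab}=p^{-1}\{\mathbb P(\widetilde y_{ab}=1)-\mathbb P(\widetilde y_{ab}=0)\}$$
takes values in $(-1,1)$. The functions $F^{-1}((1+q_{ab})/2)$ are analytic on $\mathbb R^m$ and equal $\phi_a-\phi_b$ on $\Theta$. Their sum around every triangle therefore vanishes identically, which gives the extension. ∎

**Lemma S2.** *A nonconstant polynomial map $\mathbb C\to S$ takes values in one of the nine lines.*

**Proof.** If $x,y,z$ are all nonconstant, then $\deg(xyz)>\deg(x+y+z)$, which is impossible. If only $z$ is constant, comparing degrees gives $z=0$, and then $y=-x$. If $y$ and $z$ are constant, then $x(1+yz)=-(y+z)$ gives $yz=-1$ and $y+z=0$. ∎

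**Lemma S3.** *A nonconstant solution $f$ with $f^*\Omega=0$ takes values in one of the nine lines.*

**Proof.** The differential of $f$ has generic rank one. By Lüroth's theorem, $X,Y,Z$ are rational functions of a single nonconstant $h\in\mathbb C(w)$. If these three functions have only one pole between them on the Riemann sphere, move it to $\infty$ and apply Lemma S2.

Otherwise, move two of the poles to $0$ and $\infty$. Then the zeros and poles of $h$ lie along the $H_{ij}$, so $h=c\prod(w_i+w_j)^{k_{ij}}$. Moreover, $\log|h|$ is bounded on the positive orthant, because $f$ is. Replacing $\theta$ by $s\theta$ and letting $s\to\infty$ gives $\sum k_{ij}\max(\theta_i,\theta_j)\equiv0$. Hence all $k_{ij}$ vanish and $h$ is constant, a contradiction. ∎

**Lemma S4.** *For every solution $f$ there are constants $c_{ijk}$ with $f^*\Omega=\sum_{i<j<k}c_{ijk}\Omega_{ijk}$.*

**Proof.** Assume $\omega=f^*\Omega\neq0$. Then $f$ is dominant and $\omega=d\log X\wedge d\log(1+XY)$. This form is regular on the complement $U$ of the $H_{ij}$ and the coordinate hyperplanes. As a wedge of logarithmic differentials, it has logarithmic poles at the generic point of each boundary component of a normal crossing compactification of $U$. The sheaf of logarithmic forms is locally free, so $\omega$ is a global logarithmic form.

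Now $d\log w_i=d\theta_i$ and $2\,d\log(w_i+w_j)=d\theta_i+d\theta_j+v_{ij}\,d\theta_{ij}$. The quoted result therefore gives
$$\omega=\omega_0+\sum_ev_e\,\omega_e+\sum_{\{e,e'\},\,e\ne e'}v_ev_{e'}\,\omega_{ee'}. \tag{S1}$$
Here $\omega_0,\omega_e,\omega_{ee'}$ have constant coefficients in the coordinates $\theta$, and $\omega_{ee'}$ is a multiple of $d\theta_e\wedge d\theta_{e'}$.

Since $S$ is smooth and affine, $\Omega$ is the restriction of a polynomial 2-form. So $\omega$ is an $R_m$-combination of the forms $dv_e\wedge dv_{e'}$, and its coefficients tend to zero when all $v_e\to\pm1$. Consequently, the right side of (S1) vanishes at the sign vector $v_{ij}=\operatorname{sgn}\theta_{ij}$ of every strict ranking. We solve these equations directly; this is the quadratic case of the relations of Varchenko and Gelfand (1987).

If $e$ and $e'$ are disjoint, take a ranking in which each is an adjacent pair. Their signs can be flipped independently while all other signs stay fixed, so $\omega_{ee'}=0$.

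Next, place $i,j,k$ consecutively and permute them. Then $(v_{ij},v_{jk},v_{ki})$ runs through the six nonconstant sign vectors, with all other signs fixed. Averaging over opposite vectors removes the terms of degree one in these three variables. Their three pairwise products run through the permutations of $(1,-1,-1)$. Hence $v_{ij}v_{jk}$, $v_{jk}v_{ki}$ and $v_{ki}v_{ij}$ have a common coefficient, which we write as $\frac14c_{ijk}\,d\theta_{ij}\wedge d\theta_{jk}$.

Subtract $\sum c_{ijk}\Omega_{ijk}$, which also vanishes at all rankings. The remainder is affine in the $v_e$. Flipping one adjacent pair at a time shows that it is zero. ∎

**Lemma S5.** *If $m=3$ and $c_{123}\ne0$, then $f=g\circ(v_{12},v_{23},v_{31})$ for some $g\in\Gamma$.*

**Proof.** The standard solution is dominant, so $R_3$ is the coordinate ring of $S$. We may thus view $f$ as a polynomial map $S\to S$ with $f^*\Omega=c_{123}\Omega$. In particular, $f$ is a local biholomorphism everywhere.

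*Step 1. Up to $\Gamma$, $f$ fixes the nine lines pointwise.* On each line, $f$ is polynomial with nowhere vanishing derivative. By Lemma S2 it maps the line onto one of the nine lines, and it does so affinely. Distinct lines through a point have distinct images.

The origin is the only point on three lines. So $f(0)=0$, and $f$ permutes the tie lines. After permuting coordinates, $f$ maps each tie line to itself. Its differential at $0$ has three eigenlines in a plane, so it is a scalar $\lambda\ne0$.

The point $(0,1,-1)$ lies on two lines, and therefore so does its image $(0,\lambda,-\lambda)$. Hence $\lambda=\pm1$, and after a change of sign $f$ fixes the tie lines pointwise. Each permutation of $(0,1,-1)$ lies on exactly one sure line, so $f$ maps each sure line to itself. It then fixes the points where sure lines meet. Being affine on each sure line, it fixes them pointwise.

*Step 2. Location of the poles.* View $X,Y,Z$ as functions of $w$. By Step 1,
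$$(X,Y,Z)=(v_{12},1,-1)\quad\text{on }\{w_3=0\}.$$
The point $w^\circ=(1,-1,0)$ lies on $H_{12}$, but not on $H_{13}$ or $H_{23}$. Since $X$ is unbounded near $w^\circ$, it has a pole along $H_{12}$. If $Y$ had one too, then
$$Z=-\frac{1/X+1/Y}{1+1/(XY)}$$
would vanish along $H_{12}$. It would then be holomorphic at $w^\circ$ with $Z(w^\circ)=0$, contradicting $Z=-1$ on $\{w_3=0\}$. Exchanging the roles of $Y$ and $Z$, we find that neither has a pole along $H_{12}$.

By cyclic symmetry, $X$ has no pole along $H_{13}$ or $H_{23}$. For fixed positive $w_1,w_2$, it is therefore a polynomial in $w_3$. This polynomial is bounded for $w_3>0$, so it is constant, and $X=v_{12}$. Likewise $Y=v_{23}$ and $Z=v_{31}$. ∎

**Lemma S6.** *Every solution is constant, takes values in one of the nine lines, or is a standard or resolvent solution up to $\Gamma$.*

**Proof.** Extend the constants $c_{ijk}$ of Lemma S4 to be alternating, and call a triple *active* if its constant is nonzero. By Lemma S3, we may assume that some triple is active.

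Two operations turn $f$ into a solution on $m-1$ items.

- *Deleting* $l$ means setting $w_l=0$, so that $v_{il}=1$. This removes the terms $\Omega_{ijl}$ and leaves the others unchanged.
- *Merging* $j$ into $i$ means setting $w_j=w_i$. This removes the terms $\Omega_{ijk}$ and replaces $c_{ikl}$ by $c_{ikl}+c_{jkl}$.

*Step 1. A relation among four items.* For distinct $i,j,k,l$ we claim that
$$c_{ijk}\ne0\quad\Longrightarrow\quad c_{ikl}+c_{jkl}=0. \tag{S2}$$
Delete all other items, and restrict $f$ to $\{w_l=0,\ w_j=w_i\}$ in two ways. If we delete $l$ first, Lemma S5 shows that the restriction is $(0,v_{ik},-v_{ik})$ up to $\Gamma$. If $c_{ikl}+c_{jkl}\neq0$ and we merge first, Lemma S5 shows that it is $(v_{ik},1,-1)$ up to $\Gamma$. Only the first has a zero coordinate, which proves (S2).

By (S2), if two triples in a four-item set are active, then all four are. In that case $c_{ikl}=-c_{jkl}$ for every labeling of the set, so one constant determines the other three. Three nonzero numbers cannot be pairwise opposite, so no pair lies in three active triples. In particular, if all triples of a four-item set are active, then no active triple meets that set in exactly two items.

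*Step 2. Any two active triples share two items.* A 2-form pulled back from a surface has zero wedge square.

Suppose that $123$ and $145$ are active, and delete the items outside $[5]$. Any third triple in $[5]$ shares two items with one of them. If it were active, Step 1 would give a fully active four-item set that the other meets in exactly two items, which is excluded. So the pulled-back form is $c_{123}\Omega_{123}+c_{145}\Omega_{145}$. Its wedge square is nonzero, because $d\theta_{12},d\theta_{23},d\theta_{14},d\theta_{45}$ are independent. Hence no two active triples share exactly one item.

Suppose that $123$ and $456$ are active, and delete the items outside $[6]$. Any third triple shares exactly one item with one of them, so it is inactive. The wedge square is again nonzero, a contradiction.

After relabeling, the active triples are therefore either $123$ alone or the four triples of $[4]$.

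*Step 3. The form determines the solution.* Let $f_0$ be the standard solution on $[3]$ in the first case, and the resolvent solution on $[4]$ in the second. All four triples of the resolvent solution are active, because deleting any one item leaves a standard solution up to $\Gamma$.

By Lemma S5, we may compose $f$ and $f_0$ with elements of $\Gamma$ so that deleting $m,m-1,\dots,4$ turns both into $(v_{12},v_{23},v_{31})$. Both then have $c_{123}=1$, so $f^*\Omega=f_0^*\Omega$ by Step 1. Wherever this form is nonzero, its kernel equals both $\ker df$ and $\ker df_0$. Thus $f$ does not depend on the items outside the active triples, which settles the first case.

In the second case we may take $m=4$. Near $w=(1,1,1,0)$, the map $f_0$ is a submersion and $f$ is constant on its fibers. So locally $f=h\circ f_0$ for a holomorphic germ $h$. On $\{w_4=0\}$ we have $f=f_0$, and $f_0$ maps this slice onto a neighborhood of $0\in S$. Hence $h$ is the identity, and $f=f_0$. ∎

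We now turn to the TM model. Write $\bar\Phi=1-\Phi$, and let $T=(T_e)$ be variables indexed by the pairs of $[m]$.

**Lemma S7.** *Let $m\ge2$, and let $P_1,P_2,P_3\in\mathbb R[T]$, none of them the constant $1/2$. Let $\mathcal K$ be the countable field generated by the real algebraic numbers, the coefficients of the $P_r$, and the logarithms of the absolute values of their nonzero coefficients. Let $\theta_1>\dots>\theta_m$ be algebraically independent over $\mathcal K$, and put $T_e(s)=\bar\Phi(s\theta_e)$. Suppose that for all large $s$,*
$$P_r(T(s))=\bar\Phi(\alpha_r(s)),\qquad \alpha_1+\alpha_2+\alpha_3=0,$$
*and that some $P_r(0)\in\{0,1\}$. Then there is a triangle with sides $e_1,e_2,e_3$ such that $P_r\in\{T_{e_r},1-T_{e_r}\}$. In particular, $m\geq3$.*

**Proof.** For an integer vector $\nu=(\nu_e)$, put $|\nu|=\sum\nu_e$ and $Q_\nu=\sum\nu_e\theta_e^2$. Mills' ratio gives, as $s\to\infty$,
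$$T^\nu\sim C_\nu\, s^{-|\nu|}e^{-s^2Q_\nu/2},\qquad C_\nu>0 .$$
The quadratic forms $\theta_e^2$ are linearly independent, and every polynomial relation over $\mathcal K$ among the $\theta_i$ is an identity. So the number $Q_\nu$ determines $\nu$. It follows that a nonzero Laurent polynomial or convergent power series in $T$ is asymptotic to one of its terms. A nonzero rational function is asymptotic to a multiple of some $T^\nu$.

Mills' ratio also gives two expansions. If $\alpha\to\infty$ and $\beta$ is bounded, then
$$\log\bar\Phi(\alpha+\beta)-\log\bar\Phi(\alpha)=-(1+o(1))\,\alpha\beta. \tag{S3}$$
If $\bar\Phi(\alpha)\sim cT^\nu$ with $Q_\nu>0$, then
$$\alpha=s\sqrt{Q_\nu}+\frac{(|\nu|-1)\log s}{s\sqrt{Q_\nu}}+O(1/s). \tag{S4}$$

Each $\alpha_r$ has a limit, which is infinite exactly when $P_r(0)\in\{0,1\}$. Since the $\alpha_r$ sum to zero, at least two limits are infinite.

*Step 1. All three limits are infinite.* Otherwise, say $\alpha_1\to\infty$, $\alpha_2\to-\infty$, and $\alpha_3$ is bounded. Then $\alpha_3=\bar\Phi^{-1}(P_3(T))$ is a nonzero convergent power series, so $\alpha_3\sim cT^\nu$ with $\nu\ge0$. By (S3) and (S4), the rational function
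$$\rho=\frac{1-P_2}{P_1}=\frac{\bar\Phi(\alpha_1+\alpha_3)}{\bar\Phi(\alpha_1)}$$
satisfies $\log\rho\sim c's\,T^\nu$ with $c'\ne0$.

If $\nu=0$, this is impossible, because the logarithm of a positive rational function is either bounded or of order $s^2$. If $\nu\neq0$, then $\rho-1\sim c's\,T^\nu$, while also $\rho-1\sim c''T^{\mu}$ for some $\mu$. The exponential rates force $\mu=\nu$, and the extra factor $s$ gives a contradiction.

*Step 2. The leading terms.* After permuting indices and changing signs, we have functions $\beta_r=\pm\alpha_r\to+\infty$ with $\beta_1+\beta_2=\beta_3$. Write
$$\bar\Phi(\beta_r)=\widetilde P_r(T)\sim c_rT^{\nu_r},\qquad \widetilde P_r\in\{P_r,1-P_r\},$$
and put $A_r=\sqrt{Q_{\nu_r}}$. By (S4),
$$A_1+A_2=A_3,\qquad \frac{|\nu_1|-1}{A_1}+\frac{|\nu_2|-1}{A_2}=\frac{|\nu_3|-1}{A_3}. \tag{S5}$$

Suppose $\nu_2=\lambda^2\nu_1$ with $\lambda>0$. The first equation gives $\nu_3=(1+\lambda)^2\nu_1$. The second then reduces to $1+1/\lambda=1/(1+\lambda)$, which is false. So $\nu_1$ and $\nu_2$ are not proportional.

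The first equation also gives the polynomial identity
$$4Q_{\nu_1}Q_{\nu_2}=(Q_{\nu_3}-Q_{\nu_1}-Q_{\nu_2})^2.$$
A positive semidefinite form of rank at least two is irreducible over $\mathbb R$. If $Q_{\nu_1}$ or $Q_{\nu_2}$ had such a rank, it would divide the other, and $\nu_1,\nu_2$ would be proportional. So $\nu_1$ and $\nu_2$ are supported on single pairs $e_1\ne e_2$.

Then $Q_{\nu_3}=(\sqrt{|\nu_1|}\,\theta_{e_1}+\sqrt{|\nu_2|}\,\theta_{e_2})^2$ has rank one, and $\nu_3$ is supported on a single pair $e_3$. The resulting linear relation among $\theta_{e_1},\theta_{e_2},\theta_{e_3}$ forces the pairs to form a triangle, with $|\nu_1|=|\nu_2|=|\nu_3|$ and $\theta_{e_1}+\theta_{e_2}=\theta_{e_3}$. The second equation of (S5) now gives $|\nu_r|=1$.

*Step 3. There are no other terms.* Let $\rho_r=\widetilde P_r/T_{e_r}$, so that $\rho_r\to c_r>0$. By (S4), the differences $\beta_r-s\theta_{e_r}$ are bounded, and the first two sum to the third. So (S3) gives
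$$(1+o(1))\frac{\log\rho_1}{\theta_{e_1}}+(1+o(1))\frac{\log\rho_2}{\theta_{e_2}}=(1+o(1))\frac{\log\rho_3}{\theta_{e_1}+\theta_{e_2}}.$$
If $\rho_r\not\equiv1$, then $\log\rho_r\sim b_rT^{\mu_r}$ with $0\ne b_r\in\mathcal K$. This term is $\log c_r$ if $c_r\ne1$, and the leading term of $\rho_r-1$ otherwise.

Suppose some $\rho_r\not\equiv1$. Divide by the largest of the monomials $T^{\mu_r}$ and let $s\to\infty$. We obtain a nontrivial $\mathcal K$-linear relation among $1/\theta_{e_1}$, $1/\theta_{e_2}$ and $1/(\theta_{e_1}+\theta_{e_2})$, contradicting algebraic independence. Hence $\widetilde P_r=T_{e_r}$ for all $r$. ∎

**Lemma S8.** *Let $\alpha_1,\alpha_2,\alpha_3:\mathbb R^m\to\mathbb R$ sum to zero, and suppose that each $\bar\Phi(\alpha_r)$ is a real polynomial $P_r$ in the $\bar\Phi(\theta_e)$. Then all three are constant, or one vanishes identically, or $\alpha_r=\pm\theta_{e_r}$ for the sides $e_r$ of a triangle.*

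**Proof.** Assume that the first two alternatives fail. If some $P_r(0)\in\{0,1\}$, Lemma S7 gives the third. It remains to exclude the case where all $P_r(0)\in(0,1)$.

In this case $\sum_r\bar\Phi^{-1}(P_r(T))$ is a convergent power series near $T=0$. It vanishes along the curve $T(s)$ of Lemma S7. A nonzero series is asymptotic to one of its terms along that curve, so this series is identically zero.

Choose a direction $d$ such that the polynomials $p_r(u)=P_r(ud)$ are not all constant and none is identically $1/2$. Let $u_0>0$ be the first point at which one of them reaches $0$ or $1$. By analyticity, $\sum_r\bar\Phi^{-1}(p_r(u))=0$ on $[0,u_0)$. The one-variable polynomials $p_r(u_0-T)$ then satisfy the hypotheses of Lemma S7 with $m=2$, which that lemma rules out. ∎
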